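# The Polynomial-Time Limit of Fixed-Membership Conformal Prediction for Byzantine-Robust Federated RAG

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated retrieval-augmented generation (RAG), a hub combines answer scores from nodes that keep their documents private. Some nodes may be Byzantine and report anything. The fixed-set rule of Dubey, Guha and Huo still returns a set containing the correct answer with probability $1-\alpha$, but it must try every possible honest group. We ask how much of its benefit a polynomial-time rule can keep. In the worst case it can keep none. Under the Small-Set Expansion Hypothesis, every efficient rule with this coverage guarantee keeps almost a $1-\alpha$ share of the wrong answers on some attack-free federation where fixed-set keeps none. A rule that ignores all reports does equally well. For federations whose nodes either know the answer or abstain, we determine the exact trade-off and attain it with a linear program: efficiency costs a factor $1/\alpha$ in the number of nodes that the federation must be able to lose. For general scores, keeping fixed-set's stronger integrity guarantee is NP-hard even with unbounded slack. Finally, under a noisy-parity assumption, replicating evidence on $d$ random nodes can force efficient rules to use about $K^{d/2}$ calibration questions for $K$ nodes, where fixed-set needs about $K$.

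## 1 Introduction

A hub that cannot inspect its sources must allow for some of them to lie. Dubey, Guha and Huo (2026), cited below as DGH, show how to do this with conformal prediction. All $K$ nodes score the same calibration questions, and at most $A$ of them are Byzantine. Their *fixed-set* rule keeps an answer if some group of at least $K-A$ nodes would keep it using only its own scores. They prove that this is the smallest rule with *clean-score integrity*, meaning that it never drops an answer the honest nodes might support.

The difficulty is the number of groups. With 64 nodes and a budget of 12 there are more than $4\times10^{12}$, and DGH name faster subset search as a next step. To see what the search is for, suppose that three hospitals know the answer to a question and all others abstain. The three might be lying. The hub can still trust them if no coalition of $A$ hospitals is the sole source for many questions. To justify a short answer set, it must therefore rule out every such coalition.

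We allow any method to attempt this (Section 2). A rule need not average scores, search over groups or have integrity. It must only run in polynomial time and cover the correct answer. Hardness of computing fixed-set would not constrain such a rule, since a different rule might return equally small sets.

Existing results leave the question open. The deletion rule of DGH is fast but can return larger sets, and their two exact certificates do not settle every candidate. Other Byzantine conformal methods protect only calibration (Kang et al., 2024; Lari et al., 2026). The hardness results of Gao et al. (2025) and Gollapudi et al. (2026) concern confidence sets of a prescribed form, such as balls or subgraphs, and have no adversary. Appendix A gives details.

We show that coverage alone forces a rule to solve the coalition problem above. This leads to four results.

1. *Small sets can be out of reach of every fast rule.* Fixed-set can remove all wrong answers where an efficient valid rule does no better than ignoring the reports (Theorem 4.3 and Proposition 4.4).
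2. *The price of speed can be computed exactly.* When nodes either know the answer or abstain, we find the best worst-case rate of wrong answers for every amount of redundancy. A new rule, lying between fixed-set and deletion, attains it after smoothing (Theorems 4.1 and 4.3).
3. *No slack makes integrity tractable.* With general scores, an efficient rule with integrity at budget $K^{0.01}$ cannot match fixed-set at budget $K-1$ (Theorem 4.5).
4. *Random replication leaves a gap.* For suitable levels, efficient rules need about $K^{d/2}$ calibration questions, and this exponent is attained (Theorem 4.6).

Each computational lower bound rests on a stated complexity assumption. The upper bounds are unconditional.

## 2 Problem formulation

**Reports and rules.** We use the model of DGH. There are $M\ge2$ candidate answers and exchangeable examples $(X_j,Y_j)$, $j\in[n+1]$. The first $n$ are for calibration and the last is the query. Node $i$ has a fixed score function $s_i$, with lower scores for more plausible answers. An unknown fixed set of at most $A<K$ nodes reports arbitrarily and may use the labels. The remaining nodes form the honest set $\mathcal H$.

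Write $v_{ij}$ for node $i$'s report on the correct answer to calibration question $j$, and $w_i(y)$ for its query report on candidate $y$. Rounding lowers an honest $v_{ij}$ by at most $\rho^-$ and raises an honest $w_i(y)$ by at most $\rho^+$. Put $g=\rho^-+\rho^+$. All our examples have $g=0$.

The *transcript* consists of the calibration labels and all reports on all candidates. A *rule* maps the transcript and its own randomness to a set $\mathcal C\subseteq[M]$. It is *valid at $(A,\alpha)$* if $\mathbb P\{Y_{n+1}\in\mathcal C\}\ge1-\alpha$ for every federation and every attack within the budget. It is *efficient* if it runs in time polynomial in the length of the transcript.

**Fixed-set and integrity.** A group $H\subseteq[K]$ is *feasible* if $|H|\ge K-A$. For a candidate $y$, say that $H$ *matches* question $j$ if
$$\sum_{i\in H}\bigl(w_i(y)-v_{ij}-g\bigr)\le0. \tag{1}$$
Let $\ell=\lfloor\alpha(n+1)\rfloor$. Writing the order statistic of DGH as a count, their fixed-set rule is
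$$\mathcal C^{\rm fs}=\{y:\text{some feasible }H\text{ matches at least }\ell\text{ questions}\}. \tag{2}$$
Their Theorem 4.3 shows that it is valid, and that a rule has clean-score integrity exactly when it always contains $\mathcal C^{\rm fs}$. Their deletion rule $\mathcal C^{\rm del}$ keeps $y$ if, for at least $\ell$ questions $j$, the smallest feasible mean of $w(y)$ is at most $g$ plus the largest feasible mean of $v_{\cdot j}$.

**Evidence federations.** Let $\pi$ be a law on subsets of $[K]$. Each question independently draws a set $S\sim\pi$ of *holders* and an independent uniform correct answer $Y$. Holders are certain of $Y$, and the other nodes have no opinion. Scores are one minus probabilities:
$$s_i(y)=\mathbf 1\{y\ne Y\}\quad(i\in S),\qquad s_i(y)=\theta:=1-1/M\quad(i\notin S).$$
We call $\pi$ *$(A',\gamma)$-redundant* if $\pi(S\subseteq B)\le\gamma$ whenever $|B|\le A'$. Losing any $A'$ nodes then leaves at most a $\gamma$ share of the questions without a holder.

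**Problem statement.** The *wrong-answer rate* of a rule is
$$W(\mathcal C;\pi)=\frac{\mathbb E\,|\mathcal C\setminus\{Y_{n+1}\}|}{M-1},$$
evaluated when every node is honest. A trivial valid rule returns $[M]$ with probability $1-\alpha$ and the empty set otherwise. Its rate is $1-\alpha$. We ask how far below this an efficient valid rule can go on redundant federations.

Limits are taken as $K\to\infty$, with $M$ and the rational parameters fixed. The calibration size $n=n(K)$ is polynomially bounded and computable in polynomial time.

## 3 Proposed method: fractional-membership inference

Deletion lets each calibration question discard its own $A$ nodes. Our rule makes all questions share one budget, which may be spent fractionally.

### 3.1 Nodes that a matching group must omit

Fix a candidate $y$. Let $J$ be the set of questions matched by some feasible group. Let $F_j$ be the set of nodes that belong to no feasible group matching $j$.

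Both are found by sorting. To test node $i$, start from $H=[K]$, remove up to $A$ of the largest positive terms in (1) other than the $i$th, and check the sign. A question lies in $J$ exactly when $F_j\ne[K]$.

### 3.2 The fractional rule

Let $m$ be the integer part of the value of the linear program
$$\max\sum_{j\in J}z_j\quad\text{subject to}\quad z_j\le x_i\ \ (i\in F_j),\qquad\sum_i x_i\le A,\qquad x_i,z_j\in[0,1]. \tag{3}$$
The *fractional rule* $\mathcal C^{\rm fr}$ keeps $y$ if $m\ge\ell$.

Define $m^<$ in the same way, with strict inequality in (1), and draw $U$ uniformly from $[0,1]$. The *smoothed fractional rule* $\mathcal C^{\rm sm}$ keeps $y$ if
$$(1-U)\,m^<+U\,(m+1)>\alpha(n+1). \tag{4}$$

**Worked example.** Take $K=16$, $A=1$ and $\alpha=0.1$, with one uniformly random holder per question. Deletion discards the holder of each question separately and keeps every wrong answer. For a wrong answer, $F_j$ contains the holder of question $j$. So $m$ is at most the largest number of questions held by one node, which is about $n/16$. This is below $\ell\approx n/10$, and the fractional rule drops every wrong answer with probability tending to one.

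## 4 Theoretical guarantees: coverage, set size, and hardness

We first check that the fractional rule is safe. We then find what coverage forces on every rule, and what it forces on efficient rules. Throughout, write
$$\psi(p)=(1-\alpha/p)_+ .$$

### 4.1 Fractional membership preserves coverage

**Theorem 4.1 (Validity and hierarchy).** *For arbitrary scores, $\mathcal C^{\rm fr}$ and $\mathcal C^{\rm sm}$ are efficient and valid at $(A,\alpha)$. On every transcript,*
$$\mathcal C^{\rm fs}\subseteq\mathcal C^{\rm fr}\subseteq\mathcal C^{\rm del},\qquad \mathcal C^{\rm sm}\subseteq\mathcal C^{\rm fr}.$$

The fractional rule therefore has integrity and is never larger than deletion. Smoothing saves further answers by breaking ties at random.

### 4.2 Coverage forces wrong answers into the set

Let $W(\mathcal C;\pi,S_0)$ be the wrong-answer rate when calibration follows $\pi$ and the query has holder set $S_0$.

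**Lemma 4.2 (Forged evidence).** *Let $\mathcal C$ be valid at $(A,\alpha)$. If $S_0\subseteq B$, $|B|\le A$ and $p=\pi(S\subseteq B)>0$, then $W(\mathcal C;\pi,S_0)\ge\psi(p)$ for every $n$.*

A coalition that is the sole source for a share $p$ of the questions can point to a wrong answer on each of them. The hub cannot tell these questions from genuine ones. It must therefore keep wrong answers even when nobody is lying.

### 4.3 The exact price of polynomial time

Fix $0<\beta\le\beta'<1$ and $0<\gamma<\alpha<1$. Put
$$A=\lfloor\beta K\rfloor,\qquad A'=\lfloor\beta'K\rfloor,\qquad\lambda=\beta/\beta',\qquad p^*=\gamma+(1-\gamma)\lambda .$$
Define the worst-case rate
$$\mathcal R(\mathcal C)=\limsup_{K\to\infty}\ \sup\{W(\mathcal C;\pi):\pi\text{ is }(A',\gamma)\text{-redundant}\}.$$

**Theorem 4.3 (Polynomial-time frontier).** *Suppose $n/K\to\infty$.*

1. *Fixed-set at level $\alpha$ and any budget up to $A'$ has $\mathcal R=0$.*
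2. *The smoothed fractional rule at $(A,\alpha)$ has $\mathcal R\le\psi(p^*)$.*
3. *Assume the Small-Set Expansion Hypothesis (SSEH) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Every efficient rule valid at $(A,\alpha)$ has $\mathcal R\ge\psi(p^*)$.*

When $A'=A$, the bound is $1-\alpha$. No efficient rule then beats the trivial rule in the worst case, with any polynomial number of calibration questions. On the same federations, fixed-set returns exactly the correct answer with probability at least $1-\alpha-o(1)$.

Extra redundancy closes the gap slowly. For $\alpha=0.1$ and $\gamma\downarrow0$, the rates are as follows.

| $A'/A$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Fixed-set | 0 | 0 | 0 | 0 |
| Best efficient valid rule | 0.9 | 0.8 | 0.5 | 0 |

The gap vanishes exactly when $(1-\gamma)(1-\lambda)\ge1-\alpha$. For small $\gamma$, this asks for $A'\approx A/\alpha$. The smoothed rule attains the frontier without knowing $A'$ or $\gamma$.

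The threshold has an interpretation through Corollary 4.2 of DGH. Suppose only that the *expected* number of Byzantine nodes is at most $A$. That corollary and Markov's inequality give fixed-set at $(A',\gamma)$ the coverage floor $(1-\gamma)(1-\lambda)$. In this sense, a polynomial-time hub can use a hard cap on the number of Byzantine nodes only as a bound on its mean.

The largest gap also follows from a different assumption.

**Proposition 4.4 (Equal budgets without SSEH).** *Suppose that, for every $\rho>0$, no randomized polynomial-time algorithm, given a graph and an integer $\kappa\ge2$, distinguishes these two cases: the graph has a $\kappa$-clique, or every $\kappa$ vertices span at most $\rho\binom\kappa2$ edges. If $\beta=\beta'$, every efficient rule valid at $(A,\alpha)$ has $\mathcal R\ge1-\alpha$.*

By the reduction of Manurangsi (2026), this assumption holds unless 3SAT on $N$ variables has a randomized $2^{N^{1-\epsilon}}$-time algorithm for some $\epsilon>0$.

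### 4.4 Integrity is hard under any slack

On evidence federations, the proof of Theorem 4.3 shows that $\mathcal C^{\rm fr}$ matches fixed-set once $p^*<\alpha$. No efficient rule with integrity has such a guarantee for general scores.

**Theorem 4.5 (Integrity with unbounded slack).** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and $n/K\to\infty$. Fix any $\alpha,\gamma,\epsilon\in(0,1)$. Let $\mathcal C$ be an efficient rule with clean-score integrity at budget $\lceil K^\epsilon\rceil$ and level $\alpha$. For infinitely many $K$, there is an i.i.d. federation with at most five score values and no Byzantine node in which each of these events has probability at least $1-\epsilon$:*

1. *$\mathcal C$ keeps every wrong answer.*
2. *Fixed-set at budget $K-1$ and level $\gamma$ keeps no wrong answer.*

The efficient rule here guards against a vanishing share of the nodes and may target 1% coverage. It still loses to a fixed-set rule that distrusts all but one node and targets 99%.

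### 4.5 Random replication trades computation for calibration data

Let $\pi_K$ choose the holders by $d$ independent uniform draws from $[K]$. This idealizes the overlapping federation in the experiments of DGH, where several nodes hold each article.

We use the *sparse learning parity with noise* (sparse LPN) assumption over $\mathbb F_q$. A secret $\xi\in\mathbb F_q^N$ is uniform. A sample has $d$ distinct uniform indices $a_1,\dots,a_d$, uniform nonzero coefficients $c_1,\dots,c_d$, and the value $b=\sum_s c_s\xi_{a_s}$. With probability $\eta$, this value is replaced by a uniform element. The assumption is that, for all constants $\eta,\epsilon>0$, polynomial-time algorithms have advantage $o(1)$ in distinguishing $O(N^{d/2-\epsilon})$ such samples from samples with uniform $b$.

**Theorem 4.6 (Calibration size under random replication).** *Fix a prime $q$, an even $d\ge4$ and $q^{-d}<\alpha<q^{1-d}$. Let $K=qN$ and $A=N+d$.*

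1. *If $n/K\to\infty$, then $W(\mathcal C^{\rm fs};\pi_K)\to0$.*
2. *If $n/(K^{d/2}\log K)\to\infty$, some efficient rule with integrity has $W\to0$.*
3. *If $n\le K^{d/2-\epsilon}$ for some $\epsilon>0$ and sparse LPN holds, every efficient rule valid at $(A,\alpha)$ has $\liminf W\ge1-\alpha q^{d-1}>0$.*

For example, take four replicas, a budget of one third of the nodes and a 98% target. Fixed-set removes all wrong answers with slightly more than $K$ calibration questions. An efficient rule still keeps at least 46% of them with $K^{1.99}$ questions.

## 5 Discussion and conclusion

Under the stated assumptions, no polynomial-time method can replace the subset search of DGH on all federations, even if it gives up integrity. For evidence federations, fractional membership achieves the best worst-case rate available in polynomial time.

These results are asymptotic. They do not affect federations of 16 nodes, where enumeration is cheap, and they are compatible with fast certificates that succeed on typical data. For general scores, our frontier remains a lower bound. We do not know whether constant slack in the budget and the level always suffices there when only coverage is required.

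## Appendix roadmap

Appendix A separates our contributions from earlier work. Appendix B proves the unconditional results. Appendices C–E prove the remaining results, and Appendix F lists what each one assumes.

## A Extended related work and novelty boundary

**Byzantine conformal prediction.** The model, the fixed-set and deletion rules, and the characterization of integrity are due to DGH. Their minimality theorem places no limit on running time and does not constrain rules without integrity. We know of no earlier computational lower bound in their model. Lemma 4.2 uses the familiar method of two indistinguishable worlds, as do distribution-free impossibility results such as Barber et al. (2021).

**Hardness of confidence sets.** Gao et al. (2025) prove hardness of finding small confidence balls, including under SSEH with slack in coverage. They then bypass it by returning ellipsoids. Gollapudi et al. (2026) connect conformal subgraphs to the densest subhypergraph problem, prove NP-hardness and give approximation algorithms. Our lower bounds allow arbitrary output sets and hold with only two candidate answers.

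**Borrowed tools.** Program (3) is the standard relaxation of densest subhypergraph, and its threshold rounding is also standard. Smoothing is from Vovk et al. (2005). SSEH was introduced by Raghavendra and Steurer (2010), and the graph hardness results that we start from are Manurangsi's (2017, 2026). The passage from dense subgraphs to small unions in Proposition 4.4 is well known (see Chlamtáč et al., 2017).

Appendix D adapts the label-cover encoding behind red-blue set cover (Carr et al., 2000). Appendix E uses Feige's (2002) idea of turning parities into conjunctions, an assumption going back to Alekhnovich (2003), and the standard spectral certificate for even arity (see Allen et al., 2015). Daniely et al. (2013) prove a related trade-off between data and computation for learning halfspaces.

**What is new.** We contribute the reductions from arbitrary valid rules, the frontier $\psi(p^*)$ with a matching rule, and the separations in Theorems 4.5 and 4.6.

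## B Proofs of validity and of the unconditional bounds

**Lemma B.1 (Uniform sampling error).** *Take $n$ i.i.d. questions and at most $2^K$ events. Let $\Delta$ be the largest absolute difference between an event's empirical frequency and its probability. Then $\mathbb E\Delta\le\sqrt{K/n}$.*

*Proof.* By Hoeffding's lemma, each of the at most $2^{K+1}$ signed differences is sub-Gaussian with variance proxy $1/(4n)$. Their expected maximum is at most $\sqrt{(K+1)\ln2/(2n)}\le\sqrt{K/n}$. ∎

*Proof of Theorem 4.1.* Sorting and linear programming take polynomial time.

Suppose a feasible $H$ matches the set $I$ of questions. Then $I\subseteq J$, and $F_j\cap H=\emptyset$ for $j\in I$. So $x=\mathbf 1_{[K]\setminus H}$ and $z=\mathbf 1_I$ are feasible for (3), which gives $m\ge|I|$. Likewise, $m^<$ is at least the number of strict matches of any feasible group. By (2), $\mathcal C^{\rm fs}\subseteq\mathcal C^{\rm fr}$.

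Every $j\in J$ passes the comparison that defines deletion, and $m\le|J|$. Hence $\mathcal C^{\rm fr}\subseteq\mathcal C^{\rm del}$.

Strict matching can only shrink $J$ and enlarge each $F_j$, so $m^<\le m$. Thus (4) implies $m+1>\alpha(n+1)$, which is equivalent to $m\ge\ell$. Hence $\mathcal C^{\rm sm}\subseteq\mathcal C^{\rm fr}$.

It remains to show that $\mathcal C^{\rm sm}$ covers. Let $R_j$ be the mean over $\mathcal H$ of the clean scores $s_i(X_j,Y_j)$. Let $\nu$ and $\nu'$ count the $j\le n$ with $R_j\ge R_{n+1}$ and $R_j>R_{n+1}$, respectively. For $y=Y_{n+1}$, the left side of (1) at $H=\mathcal H$ is at most $|\mathcal H|(R_{n+1}-R_j)$. So $m\ge\nu$ and $m^<\ge\nu'$, whatever the Byzantine nodes send.

By exchangeability, the smoothed conformal $p$-value $\{(1-U)\nu'+U(\nu+1)\}/(n+1)$ is uniform on $[0,1]$ (Vovk et al., 2005). Whenever it exceeds $\alpha$, (4) holds. ∎

*Proof of Lemma 4.2.* Let the data follow $\pi$, and let $B$ be the Byzantine set. Its nodes report honestly during calibration. They also report honestly at the query unless $S_{n+1}\subseteq B$, an event of probability $p$.

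On that event they draw $Y'$ uniformly from $[M]\setminus\{Y_{n+1}\}$ and report as on a question with holders $S_0$ and answer $Y'$. Every honest node abstains. It would also abstain on that question, because $S_0\subseteq B$.

Conditional on the event, the transcript therefore has the law used to define $W(\mathcal C;\pi,S_0)$, with $Y'$ as the apparent answer. Given the transcript and $Y'$, the true answer is uniform on $[M]\setminus\{Y'\}$. It is kept with probability $W(\mathcal C;\pi,S_0)$. Validity now gives $p\{1-W(\mathcal C;\pi,S_0)\}\le\alpha$. ∎

*Proof of Theorem 4.3, parts 1 and 2.* For a wrong candidate $y$ we have $w_i(y)\ge\theta\ge v_{ij}$, and $v_{ij}<\theta$ for $i\in S_j$. Thus no match is strict, and
$$H\text{ matches }j\ \Longrightarrow\ S_j\cap H=\emptyset. \tag{5}$$
Put $\nu(B)=\#\{j\le n:S_j\subseteq B\}$ and $\nu^*=\max_{|B|\le A'}\nu(B)$. Redundancy gives $\nu^*\le n(\gamma+\Delta)$, where $\Delta$ is as in Lemma B.1 for the events $\{S\subseteq B\}$.

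*Part 1.* By (2) and (5), fixed-set keeps a wrong answer only if $\nu^*\ge\ell>\alpha n-1$. This requires $\Delta>\alpha-\gamma-1/n$. By Markov's inequality, its probability tends to zero uniformly in $\pi$.

*Part 2.* We have $m^<=0$ and $F_j\supseteq S_j$. Take an optimal solution of (3), draw $t$ uniformly from $[0,1]$, and put $B_t=\{i:x_i>t\}$. Then $z_j\le\mathbb P_t\{S_j\subseteq B_t\}$ and $\mathbb E_t|B_t|\le A$. Markov's inequality gives $\mathbb P_t\{|B_t|>A'\}\le A/(A'+1)\le\lambda$. Hence
$$m\le\mathbb E_t\,\nu(B_t)\le\nu^*+(n-\nu^*)\lambda\le n(p^*+\Delta).$$
By (4), $y$ is kept with probability $\psi\{(m+1)/(n+1)\}$. The function $\psi$ is nondecreasing and $1/\alpha$-Lipschitz, so
$$W(\mathcal C^{\rm sm};\pi)\le\psi(p^*)+\frac{\sqrt{K/n}+1/n}{\alpha}.\qquad∎$$

## C Proofs of the lower bounds for valid rules

Each reduction turns a problem instance into a federation whose honest transcripts can be sampled in polynomial time, up to negligible error. Running an efficient rule on constantly many such transcripts estimates its wrong-answer rate to any constant accuracy. A constant gap in that rate between YES and NO instances therefore decides the problem in randomized polynomial time.

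### C.1 The frontier

We use the following result. Hyperedges are nonempty, and $E(T)$ is the set of hyperedges contained in $T$.

**Fact C.1 (Manurangsi, 2017, Lemma 4).** *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish these cases for a hypergraph $(V,E)$.*

- *YES: $V$ splits into equal halves $T_0,T_1$ with $|E(T_0)|,|E(T_1)|\ge(\frac12-\delta)|E|$.*
- *NO: $|E(T)|\le\delta|E|$ whenever $|T|\le|V|/2$.*

A product construction turns two halves into many parts. Call $\omega,\omega'\in E^r$ *linked* if $\omega_s\cap\omega'_s\ne\emptyset$ for every $s\in[r]$. Density refers to the uniform measure.

**Lemma C.2 (Product instance).** *In the YES case, $E^r$ contains $2^r$ disjoint cells of equal size and total density at least $1-2r\delta$, with no links between different cells. In the NO case, any $F,F'\subseteq E^r$ of density greater than $r\delta$ contain a linked pair $\omega\in F$, $\omega'\in F'$.*

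*Proof.* In the YES case, choose $Q_0\subseteq E(T_0)$ and $Q_1\subseteq E(T_1)$ of equal size at least $(\frac12-\delta)|E|$. Take the cells $Q_{a_1}\times\dots\times Q_{a_r}$ for $a\in\{0,1\}^r$. Their total density is at least $(1-2\delta)^r\ge1-2r\delta$. Points of different cells have disjoint hyperedges in some coordinate.

In the NO case, use induction on $r$. Suppose $r=1$ and there is no linked pair. The unions of $F$ and of $F'$ are then disjoint. One of them has at most $|V|/2$ vertices and contains more than $\delta|E|$ hyperedges, a contradiction.

For $r>1$, call $e\in E$ *heavy* for $F$ if the slice $\{\omega\in E^{r-1}:(e,\omega)\in F\}$ has density greater than $(r-1)\delta$. The heavy elements have density greater than $\delta$, since otherwise $F$ would have density at most $r\delta$. The same holds for $F'$. By the case $r=1$, some $e$ heavy for $F$ intersects some $e'$ heavy for $F'$. Apply the induction hypothesis to their slices. ∎

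*Proof of Theorem 4.3, part 3.* Suppose an efficient valid rule has $\mathcal R(\mathcal C)<\psi(p^*)$. Choose a rational $\eta>0$ with
$$\eta<\min\{\gamma,\ 1-\beta',\ \lambda/6\},\qquad\mathcal R(\mathcal C)<\psi(p^*)-8\eta/\alpha .$$
Choose $r$ with $2^{-r}\le\eta$, and apply Fact C.1 with $\delta=\eta/(2r)$.

*Step 1: the federation.* Let $\Omega=E^r$ and $N=|\Omega|$. By duplicating all hyperedges, we may assume that $N$ exceeds any given constant. Put $K=\lfloor(1-\eta)N/\beta'\rfloor\ge N$. The nodes are the points of $\Omega$ and $K-N$ further nodes that always abstain. For $N\ge2/\eta$,
$$A'\le(1-\eta)N,\qquad A\ge\lambda(1-\eta)N-2\ge(\lambda-2\eta)N .$$
With probability $\gamma-\eta$, a question has no holder. Otherwise it draws $\omega$ uniformly from $\Omega$, and its holder set $S(\omega)$ consists of the points linked to $\omega$.

*Step 2: NO instances are redundant.* Let $|B|\le A'$. Then $\Omega\setminus B$ has density at least $\eta>r\delta$. It has no link to $\{\omega:S(\omega)\subseteq B\}$. By Lemma C.2, the latter set has density at most $r\delta=\eta/2$. Thus $\pi(S\subseteq B)\le\gamma$. For large $N$, the definition of $\mathcal R$ gives
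$$W(\mathcal C;\pi)\le\psi(p^*)-8\eta/\alpha .$$

*Step 3: YES instances admit forgery.* Let $c=\lfloor(\lambda-3\eta)2^r\rfloor\ge1$. Form $B$ from any $c$ cells together with all points of $\Omega$ that lie in no cell. Then
$$|B|\le(c2^{-r}+\eta)N\le(\lambda-2\eta)N\le A .$$
Every $\omega$ in the chosen cells has $S(\omega)\subseteq B$. Those cells have total density at least $(\lambda-4\eta)(1-\eta)\ge\lambda-5\eta$. Therefore
$$\pi(S\subseteq B)\ge(\gamma-\eta)+(1-\gamma)(\lambda-5\eta)\ge p^*-6\eta>0 .$$
The empty set lies in every such $B$. If $\omega$ is in a cell, then $S(\omega)$ lies in some such $B$. So Lemma 4.2 applies to the query's holder set with probability at least $1-\eta$, and
$$W(\mathcal C;\pi)\ge(1-\eta)\,\psi(p^*-6\eta)\ge\psi(p^*)-7\eta/\alpha .$$

Steps 2 and 3 leave the constant gap $\eta/\alpha$. Fact C.1 then gives $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction. ∎

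### C.2 Equal budgets

*Proof of Proposition 4.4.* Suppose $\mathcal R(\mathcal C)<1-\alpha-2\eta$ for a rational $\eta>0$. Put $c=\lceil1/(1-\beta)\rceil$, and choose $\rho$ with $\exp(-\eta/\sqrt{2c\rho})\le\gamma$.

Given a graph and $\kappa$, let $h=\binom\kappa2$. We may assume that the graph has at least $h$ edges. Take $c$ disjoint copies of it, with $N\ge ch$ edges in total. Instances with bounded $N$ can be solved directly.

Put $A=N-h\ge\beta N$ and $K=\lceil A/\beta\rceil\ge N$, so that $\lfloor\beta K\rfloor=A$. The nodes are the $N$ edges and $K-N$ nodes that always abstain. A question marks each vertex independently with probability $\eta/\kappa$. Its holders are the edges with a marked endpoint.

In the YES case, let $B$ consist of all edges outside one $\kappa$-clique. Then $|B|=A$ and $p=\pi(S\subseteq B)\ge1-\eta$. Lemma 4.2 gives $W(\mathcal C;\pi)\ge p\,\psi(p)\ge1-\alpha-\eta$.

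In the NO case, any $\kappa$ vertices of the union span at most $c\rho h$ edges. A set $B$ with $|B|\le A$ omits at least $h$ edges, which touch some number $t\ge\kappa$ of vertices. A random $\kappa$-subset of these vertices spans on average at least
$$h\,\frac{\kappa(\kappa-1)}{t(t-1)}\ge\frac{h\kappa^2}{2t^2}$$
edges. Hence $t\ge\kappa/\sqrt{2c\rho}$, and $\pi(S\subseteq B)\le e^{-\eta t/\kappa}\le\gamma$. The federation is redundant, so $W(\mathcal C;\pi)\le1-\alpha-2\eta$ for large $N$. The gap $\eta$ contradicts the assumption. ∎

## D Proof of the lower bound for integrity

A label-cover instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a nonempty relation $\Pi_e\subseteq\Sigma^2$ on each edge. For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish two cases (Arora et al., 1998; Raz, 1998). In the YES case, some labeling of the vertices satisfies every edge. In the NO case, no labeling satisfies more than a $\delta$ share.

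*Proof of Theorem 4.5.* Choose a rational $0<\eta<\min\{\gamma,1-\alpha\}$. Put $\mu_0=\ln(1/\eta)/\eta$, and take $\delta<\eta^3/(8\mu_0^2)$.

*Step 1: the federation.* Create a node $(e,a,b)$ for every edge $e=uv$ and every $(a,b)\in\Pi_e$. This node *uses* the pairs $(u,a)$ and $(v,b)$. Let $N$ be the number of these nodes, which can be made large by taking copies of the instance. Add idle nodes until $K=N^{\lceil1/\epsilon\rceil}$, so that $N\le K^\epsilon$.

A question makes three independent choices. It draws a uniform answer $Y$. It draws a uniform edge and lets $T$ be the set of nodes on that edge. It marks each pair $(u,a)$ independently with probability $\eta\deg(u)/(2|E|)$ and lets $S$ be the set of nodes that use a marked pair. Put
$$\zeta_i=1+K^2\,\mathbf 1\{i\in S\}-K\,\mathbf 1\{i\in T\}.$$
Node $i$ scores the correct answer $\frac12-\zeta_i/(4K^2)\in[0,1]$ and every wrong answer $\frac12$.

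For a wrong candidate, a nonempty group $H$ matches a calibration question exactly when
$$|H|+K^2|H\cap S|-K|H\cap T|\le0 .$$
This holds exactly when $H$ misses $S$ and meets $T$.

*Step 2: the YES case.* Let $H^*$ contain the idle nodes and, on each edge, the node given by a satisfying labeling. It omits at most $N$ nodes, so it is feasible at budget $\lceil K^\epsilon\rceil$. It always meets $T$. It uses at most one pair per vertex, so it meets $S$ with probability at most $\eta$. Its matching probability is therefore at least $1-\eta>\alpha$.

By (2) and Lemma B.1, fixed-set at budget $\lceil K^\epsilon\rceil$ and level $\alpha$ keeps every wrong answer with probability $1-o(1)$. By integrity, so does $\mathcal C$.

*Step 3: the NO case.* Suppose a nonempty $H$ has matching probability greater than $\eta$. Let $\Lambda_u$ be the set of labels that $H$ uses at $u$, and put
$$\mu=\sum_u\frac{\deg(u)}{2|E|}\,|\Lambda_u|=\mathbb E_{uv\in E}\,\frac{|\Lambda_u|+|\Lambda_v|}2 .$$
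The group misses $S$ with probability at most $e^{-\eta\mu}$, so $\mu<\mu_0$. It also has a node on more than an $\eta$ share of the edges.

By Markov's inequality, at least an $\eta/2$ share of the edges both carry a node of $H$ and satisfy $(|\Lambda_u|+|\Lambda_v|)/2\le2\mu_0/\eta$. Label each vertex $u$ independently and uniformly from $\Lambda_u$, or arbitrarily if $\Lambda_u$ is empty. Each such edge is satisfied with probability at least $1/(|\Lambda_u||\Lambda_v|)\ge\eta^2/(4\mu_0^2)$. The expected satisfied share is at least $\eta^3/(8\mu_0^2)>\delta$, a contradiction.

So every nonempty group has matching probability at most $\eta<\gamma$. By Lemma B.1, fixed-set at budget $K-1$ and level $\gamma$ keeps no wrong answer with probability $1-o(1)$.

*Step 4: conclusion.* Both $o(1)$ terms are uniform over instances. If the theorem failed, then on every large NO instance $\mathcal C$ would keep all wrong answers with probability below $1-\epsilon$. Estimating this probability by simulation would decide label cover, giving $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

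## E Proof for random replication

*Proof of Theorem 4.6. Part 1.* If $|B|\le A$, then $\pi_K(S\subseteq B)\le(A/K)^d\to q^{-d}<\alpha$. The proof of part 1 of Theorem 4.3 applies unchanged.

*Part 2.* The rule keeps $y$ unless three conditions hold. First, the calibration reports have the evidence form, with $1\le|S_j|\le d$ for all $j$. Second, $w_i(y)\ge\theta$ for all $i$. Third, the certificate below succeeds.

For each $j$, draw a uniform $d$-tuple whose set of entries is $S_j$. Let $D=K^{d/2}$. Let $G_j$ be the $D\times D$ matrix whose only nonzero entry is a one, indexed by the two halves of this tuple. Put
$$G=\sum_{j\le n}\bigl(G_j-\mathbf 1\mathbf 1^\top/D^2\bigr).$$
For $|B|\le A$, let $u$ be the indicator vector of $B^{d/2}$. Since $\|u\|^2\le D$,
$$\#\{j:S_j\subseteq B\}=\sum_j u^\top G_ju\le n(A/K)^d+D\|G\| .$$
Compute an upper bound on the operator norm $\|G\|$ that is accurate within a factor two. The certificate succeeds if the resulting right side is below $\ell$. Under the three conditions, (2) and (5) show that fixed-set drops $y$. The rule therefore always contains fixed-set.

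Under $\pi_K$, the tuples are independent and uniform on $[K]^d$. The summands of $G$ are centered and have norm at most two. Also, $\mathbb E\,G_jG_j^\top=\mathbb E\,G_j^\top G_j=I/D$, so the matrix variance of $G$ is at most $n/D$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$\mathbb E\|G\|\le\sqrt{2(n/D)\ln(2D)}+\tfrac23\ln(2D)=o(n/D).$$
The certificate therefore succeeds with probability tending to one, and every wrong answer is then dropped.

*Part 3.* Fix a noise rate $\eta\in(0,1)$, and identify the nodes with $[N]\times\mathbb F_q$. To make a calibration question, draw $d$ independent uniform nodes. If two have the same first coordinate, use the drawn nodes as holders. This has probability $O(1/N)$.

Otherwise, take a fresh sparse LPN sample. Draw $t\in\mathbb F_q^d$ uniformly subject to $\sum_sc_st_s=b$, and use the holders $(a_1,t_1),\dots,(a_d,t_d)$.

Draw the query's holder set $S_0$ from $\pi_K$, and draw all answers uniformly. Run $\mathcal C$, and accept if it keeps a uniformly chosen wrong answer.

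If the values $b$ are uniform, each $t$ is uniform and the holder sets have law $\pi_K$. The acceptance probability is $W(\mathcal C;\pi_K)$.

If the samples have secret $\xi$, the calibration holder sets are i.i.d. from a law $\pi_\xi$. Let $B_\xi=\{(a,\xi_a):a\in[N]\}$. A noise-free sample gives $t=(\xi_{a_1},\dots,\xi_{a_d})$ with probability $q^{1-d}$. Hence
$$\pi_\xi(S\subseteq B_\xi)\ge(1-o(1))(1-\eta)\,q^{1-d}.$$
For each $\xi$ and $S_0$, apply Lemma 4.2 with $B=B_\xi\cup S_0$, which has at most $A$ nodes. The acceptance probability is at least $1-\alpha q^{d-1}/(1-\eta)-o(1)$.

By sparse LPN, the two acceptance probabilities differ by $o(1)$. Letting $\eta\downarrow0$ completes the proof. ∎

## F Assumption and claim checklist

| Claim | Rules covered | Complexity assumption |
|---|---|---|
| Theorem 4.1 and all upper bounds | The stated rules | None |
| Lemma 4.2 | All valid rules | None |
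| Theorem 4.3, part 3 | Efficient valid rules | SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| Proposition 4.4 | Efficient valid rules | Hardness of gap densest subgraph |
| Theorem 4.5 | Efficient rules with integrity | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| Theorem 4.6, part 3 | Efficient valid rules | Sparse LPN |

The lower bounds for valid rules use coverage only on i.i.d. evidence federations, against nodes that are truthful during calibration. All rules see the transcript but not the question text or the nodes' documents.

## References

M. Alekhnovich (2003). More on average case vs approximation complexity. *FOCS*.

S. R. Allen, R. O'Donnell and D. Witmer (2015). How to refute a random CSP. *FOCS*.

S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).

R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10(2).

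R. D. Carr, S. Doddi, G. Konjevod and M. Marathe (2000). On the red-blue set cover problem. *SODA*.

E. Chlamtáč, M. Dinitz and Y. Makarychev (2017). Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*.

A. Daniely, N. Linial and S. Shalev-Shwartz (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.

P. Dubey, A. Guha and X. Huo (2026). Byzantine-robust federated RAG via aligned calibration and fixed-membership conformal prediction. arXiv:2609.33037.

U. Feige (2002). Relations between average case complexity and approximation complexity. *STOC*.

C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan (2025). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

S. Gollapudi, K. Kollias, K. Munagala and A. Vijayaraghavan (2026). Compact conformal subgraphs. arXiv:2602.07530.

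M. Kang, Z. Lin, J. Sun, C. Xiao and B. Li (2024). Certifiably Byzantine-robust federated conformal prediction. *ICML*.

E. Lari, R. Arablouei and S. Werner (2026). Communication-efficient Byzantine-robust federated conformal prediction via partial sharing. arXiv:2602.18396.

P. Manurangsi (2017). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

P. Manurangsi (2026). Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revision of October 2026.

P. Raghavendra and D. Steurer (2010). Graph expansion and the Unique Games Conjecture. *STOC*.

R. Raz (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8(1–2).

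V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
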